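# Stochastic Power Control with Imperfect Decision Feedback

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The convergence theory of stochastic power control for decision feedback receivers assumes that every symbol fed back is correct. This paper asks what happens when the actual decisions are fed back. For each target signal-to-interference ratio (SIR) $\gamma\ge8$, we give a three-user network, analyzed without approximation, in which the targets can be met exactly and yet the total power, averaged or not, tends to infinity with probability one. This holds from every initial condition and for every common Robbins-Monro step-size sequence bounded by $1/(1+\gamma)$. For general networks, we model the residual interference of a cancelled user as a function of its SIR, and find the exact condition on the step sizes for local stability in all networks that have an equilibrium. With hard binary decisions and a common target $\gamma\ge2$, it forces the step sizes to fall geometrically along the decoding order. No linear time-invariant update based on a user's own measurement and decoding position avoids this slowdown. In the same model, step sizes with staggered decay rates restore global convergence and, after averaging, the Polyak-Ruppert covariance.

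## I. INTRODUCTION AND SYSTEM MODEL

Stochastic power control lets each mobile reach an SIR target from a noisy measurement of its own receiver output. It was studied for matched filters in [1], extended to linear and decision feedback multiuser receivers in [2], and accelerated by Das and Varanasi [3] with the averaging technique of Ruppert and Polyak [4]. For decision feedback receivers, the theorems of [2], [3] assume perfect feedback. The simulation in [3] uses actual decisions at a target SIR of 8 and shows only slight degradation, which suggests that the assumption is a mere convenience. We show that it is essential, because decision errors act in two different ways:

- at the operating point they have a fixed small probability, and simply add a term to the interference matrix
- away from it their probability changes much faster than the SIR. At an SIR of 8, a 1% rise in interference raises the bit error rate by about 4.4%. Until the user's power catches up, users decoded later see an amplified disturbance.

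Earlier work on power control with imperfect cancellation [5], [6], [7] takes the residual to be a fixed fraction of the cancelled power. The interference then remains a standard function in the sense of Yates [8], and the second effect is absent. SIR-dependent residuals have been used for static power allocation, for example in [9]. We are not aware of an earlier analysis of their effect on the stability of power control. The amplification along the decoding order resembles string instability in vehicle platoons [10].

We consider an uplink with $K$ users. The *rank* $r(i)\in\{1,\dots,d\}$ of user $i$ is its position in the decoding order of its cell. We write $k\prec i$ if user $k$ is decoded earlier in the same cell. User $i$ has power $w_i$, unit-variance symbols $x_i$ and target $\gamma_i>0$. Its decision statistic $v_i$ is scaled so that the desired term is $\sqrt{w_i}\,x_i$. The interference power is $I_i(\mathbf w)=E[v_i^2]-w_i$, and the SIR is $w_i/I_i$.

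Let $z_i(n)$ be the sample mean of $v_i^2$ over the $n$th block of symbols. The algorithm of [2], [3] and its average are

$$w_i(n)=w_i(n-1)+a_n\big(\gamma_i z_i(n)-(1+\gamma_i)w_i(n-1)\big),\qquad \tilde{\mathbf w}(n)=\frac1n\sum_{k=0}^{n-1}\mathbf w(k).\tag{1}$$

We take $\mathbf w(0)\ge0$ and $0<a_n\le1/(1+\gamma_i)$, which keeps the powers nonnegative. The recursion has the form $\mathbf w(n)=\mathbf w(n-1)+a_n(\mathbf h(\mathbf w(n-1))+\boldsymbol\zeta(n))$, where $h_i=\gamma_iI_i-w_i$ and $\boldsymbol\zeta(n)$ is a martingale difference. The letters $c$ and $C$ denote positive constants that may change from line to line.

## II. MULTIUSER RECEIVERS WITH IMPERFECT FEEDBACK

We describe error propagation by

$$I_i=\sigma_i^2+\sum_{k\ne i}F_{ik}w_k+\sum_{k\prec i}H_{ik}\,w_k\,\varepsilon_k(w_k/I_k),\tag{2}$$

with $\sigma_i^2>0$ and $F_{ik},H_{ik}\ge0$. The first sum is the uncancelled interference. In the second, $\varepsilon_k(y)$ is the mean-squared error of the symbol fed back for user $k$ when its SIR is $y$. Equation (2) determines $I_i$ recursively in the rank.

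We assume that each $\varepsilon_k$ is positive, bounded, nonincreasing and $C^2$ on $(0,\infty)$, with $y^2|\varepsilon_k'(y)|$ bounded. The decisive parameter is the *elasticity*

$$\eta_k=-\gamma_k\,\varepsilon_k'(\gamma_k)/\varepsilon_k(\gamma_k).$$

A fixed residual fraction has $\eta=0$. Hard binary decisions in Gaussian interference have $\varepsilon(y)=4Q(\sqrt y)$, where $Q$ is the Gaussian tail function. With $\phi$ the Gaussian density, the bounds $x\phi(x)/(1+x^2)<Q(x)<\phi(x)/x$ give

$$\frac\gamma2<\eta=\frac{\sqrt\gamma\,\phi(\sqrt\gamma)}{2Q(\sqrt\gamma)}<\frac{\gamma+1}2.\tag{3}$$

In general, (2) is an approximation: it makes the errors depend on the SIR alone and ignores their correlation with the other terms in $v_i$. Theorems 1, 3 and 4 are statements about this model. For the network of Theorem 2, the model is exact.

## III. EQUILIBRIUM POWERS

Define the nonnegative matrix $\mathcal X_\varepsilon$ with entries $\gamma_i\big(F_{ik}+H_{ik}\varepsilon_k(\gamma_k)\big)$, where $H_{ik}=0$ unless $k\prec i$. Setting $H=0$ gives the perfect-feedback matrix $\mathcal X$ of [3]. Let $\lambda_0$ denote spectral radius, and put $\mathbf A=\mathbf I-\mathcal X_\varepsilon$ and $\mathbf b=(\gamma_i\sigma_i^2)_i$. The static problem is elementary.

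**Theorem 1:** In model (2), all targets can be met with equality if and only if $\lambda_0(\mathcal X_\varepsilon)<1$. The powers that do so are unique and equal $\mathbf w^*=\mathbf A^{-1}\mathbf b$.

**Proof:** Let $\mathbf g(\mathbf w)=\mathbf b-\mathbf A\mathbf w$. Then

$$h_i-g_i=\gamma_i\sum_{k\prec i}H_{ik}w_k\big[\varepsilon_k(w_k/I_k)-\varepsilon_k(\gamma_k)\big].$$

The derivative of $I\mapsto w\varepsilon(w/I)$ is $-y^2\varepsilon'(y)$ at $y=w/I$, which is bounded. Hence the $k$th term is at most $C|h_k|$ in absolute value. Induction on the rank gives, for all $\mathbf w\ge0$,

$$|h_i-g_i|\le C\sum_{k\prec i}|h_k|,\qquad |h_i-g_i|\le C\sum_{k\prec i}|g_k|.\tag{4}$$

Thus $\mathbf h=0$ exactly when $\mathbf g=0$. Since $\mathbf b>0$, the claim follows from Perron-Frobenius theory [11]. ∎

Under perfect feedback, the existence of $\mathbf w^*$ guarantees convergence to it. We now show that this fails with actual decisions.

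## IV. DIVERGENCE OF DISTRIBUTED STOCHASTIC POWER CONTROL

Consider two cells with unit in-cell gains. The first uses the decorrelating decision feedback receiver of [3] for users 1 and 2. Their signatures are $(\sqrt{1-H_{21}},\sqrt{H_{21}})^T$ and $(0,1)^T$, with $0<H_{21}<1$. User 3 is alone in the second cell, and reaches the first base symbol-aligned along $(1,0)^T$. User 2 reaches the second base, but user 1 does not. The statistics are

$$\begin{aligned}v_1&=\sqrt{w_1}\,x_1+\sqrt{F_{13}w_3}\,x_3+n_1,\\ v_2&=\sqrt{w_2}\,x_2+\sqrt{H_{21}w_1}\,(x_1-\operatorname{sign}v_1)+n_2,\\ v_3&=\sqrt{w_3}\,x_3+\sqrt{F_{32}w_2}\,x_2+n_3.\end{aligned}\tag{5}$$

User 1 sends equiprobable $\pm1$ symbols, users 2 and 3 send standard Gaussian symbols, and $n_i\sim N(0,\sigma_i^2)$. All are independent of each other and over time.

The interference in $v_1$ is Gaussian, and the error $x_1-\operatorname{sign}v_1$ is independent of $(x_2,n_2)$. Therefore (2) holds exactly, with $\varepsilon(y)=4Q(\sqrt y)$. For a common target $\gamma$,

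$$\lambda_0(\mathcal X)=0,\qquad \rho\triangleq\lambda_0(\mathcal X_\varepsilon)^3=\gamma^3F_{13}F_{32}H_{21}\,\varepsilon(\gamma).$$

**Theorem 2:** In network (5), let $\gamma\ge8$, let $\eta$ be given by (3), and suppose that

$$\frac{27(\eta-1)^2}{4\eta^3}<\rho<1.\tag{6}$$

Then the targets can be met with equality. Nevertheless, for any fixed block length, any $\mathbf w(0)\ge0$, and any step sizes $0<a_n\le1/(1+\gamma)$ with $\sum a_n=\infty$ and $\sum a_n^2<\infty$,

$$w_1(n)\to\infty\quad\text{and}\quad\tilde w_1(n)\to\infty\qquad\text{almost surely.}$$

The interval (6) is nonempty, and its left endpoint tends to zero as $\gamma\to\infty$. The proof needs three lemmas. We first change coordinates:

$$\mathbf p=\frac1{w_1^*}\Big(w_1,\ \ \gamma(\sigma_1^2+F_{13}w_3),\ \ \gamma\big(\sigma_1^2+\gamma F_{13}(\sigma_3^2+F_{32}w_2)\big)\Big).$$

The equilibrium becomes $\mathbf 1=(1,1,1)$. Put $q=Q(\sqrt\gamma)$ and $\psi(u)=Q(\sqrt{\gamma/u})/q$. The mean dynamics $\dot{\mathbf w}=\mathbf h(\mathbf w)$ are the case $b=1$ of

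$$\dot p_1=p_2-p_1,\qquad\dot p_2=p_3-p_2,\qquad\dot p_3=(1-\rho)b+\rho\,p_1\psi(p_2/p_1)-p_3.\tag{7}$$

We allow $b\in[0,1]$ in order to describe large powers: if $\mathbf p$ solves (7) with $b=1$, then $b\mathbf p$ solves it with parameter $b$. Since $\psi$, $\psi'$ and $u\psi'$ are bounded, the vector field extends to a globally Lipschitz field on the nonnegative orthant. A nonnegative solution defined for all real $t$ will be called *complete*.

We have $\psi(0)=0$, $\psi(1)=1$, $\psi'(1)=\eta$ and $\psi\le1/(2q)$. Also $\psi'(u)$ is proportional to $u^{-3/2}e^{-\gamma/(2u)}$. Thus $\psi$ is convex on $[0,\gamma/3]$ and concave beyond. In particular, $\psi(u)\le u$ on $[0,1]$.

**Lemma 1:** Every complete solution satisfies $b+\|\mathbf p\|\le Cp_1$ and

$$N\triangleq\rho\big[p_1\psi(p_2/p_1)-p_1-\eta(p_2-p_1)\big]\ge0.$$

**Proof:** Let $X=e^tp_1$. Then $X'=e^tp_2$, $X''=e^tp_3$ and $X'''\ge(1-\rho)be^t$. So $X,X',X''$ are nonnegative and nondecreasing, and the last two vanish at $-\infty$. Integrating three times gives $X\ge(1-\rho)be^t$. It follows that $X'''\le\kappa X$, where $\kappa=1+1/(2q)$.

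The function $2XX''-X'^2$ vanishes at $-\infty$ and has derivative $2XX'''\ge0$. Hence

$$X'^2\le2XX'',\qquad X''^2=2\int_{-\infty}^tX''X'''\le2\kappa XX'.$$

These imply $p_2\le Up_1$ with $U=2\kappa^{1/3}$, and also the first assertion.

It remains to show that $\psi(u)\ge1+\eta(u-1)$ on $[0,U]$. This holds on $[0,\gamma/3]$ by convexity. By concavity beyond $\gamma/3$, it suffices to check $u=U$. For $\gamma\ge8$, the upper bound on $Q$ gives $\kappa>3.5e^{\gamma/2}$. Hence $U>3e^{\gamma/6}>\gamma$ and $U^2>13(\gamma+1)>26\eta$. Consequently

$$\psi(U)\ge Q(1)/q\ge0.31\kappa=0.31\,U^3/8>\eta U>1+\eta(U-1).\qquad∎$$

Write $\delta_i=p_i-b$, $\delta=\delta_1$ and $D=d/dt$. Then (7) becomes

$$P(D)\delta=N,\qquad P(s)=(s+1)^3-\rho(1+\eta s).$$

The left endpoint in (6) is the minimum of $(1+s)^3/(1+\eta s)$ over $s>0$, attained at $s=(\eta-3)/(2\eta)$. Since also $P(0)=1-\rho>0$, the roots of $P$ satisfy

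$$0<\lambda_1<\lambda_2,\qquad\lambda_3=-3-\lambda_1-\lambda_2.$$

The quantities $\ell_i=\prod_{j\ne i}(D-\lambda_j)\delta$ are independent linear functions of $\mathbf p-b\mathbf 1$, and

$$\dot\ell_i=\lambda_i\ell_i+N.\tag{8}$$

**Lemma 2:** Suppose a complete solution with $b=1$ has $\ell_2\le0$ at all times. Then either $\mathbf p\equiv\mathbf 1$, or $\dot p_1>0$ at all times.

**Proof:** Since $\dot p_i\ge-p_i$, we have $\|\mathbf p(t)\|=O(e^{-t})$ as $t\to-\infty$. The function $e^{-\lambda_3t}(\dot\delta-\lambda_1\delta)$ therefore vanishes at $-\infty$. Its derivative is $e^{-\lambda_3t}\ell_2\le0$, so $\dot\delta\le\lambda_1\delta$. A negative value of $\delta$ would force $\delta\to-\infty$. Hence $\delta\ge0$.

Suppose that $\dot\delta<0$ on a maximal interval $(t_0,t_1)$. There $p_2<p_1$, so $\psi(u)\le u$ gives $\dot\delta_3\le\rho\delta_2-\delta_3$. With $\theta=\sqrt\rho$, it follows that

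$$D(\delta_3-\theta\delta_2)\le-(1+\theta)(\delta_3-\theta\delta_2),\qquad D(\delta_3-\delta_2)\le-2(\delta_3-\delta_2)\ \text{ if }\delta_2\ge0.$$

Put $Z=\delta_3-\max(\delta_2,\theta\delta_2)$. These inequalities show that $e^{(1+\theta)t}\max(Z,0)$ is nonincreasing on $(t_0,t_1)$. Its limit at $t_0$ is zero. For $t_0=-\infty$, this follows from the growth bound. For finite $t_0$, we have $\delta_2=\delta\ge0$ there, and so $Z=\ddot\delta\le0$. Thus $Z\le0$ on the interval, which means

$$\dot\delta_2\le\max\big(0,-(1-\theta)\delta_2\big).$$

There are two cases.

- If $\delta_2$ is negative somewhere in the interval, then $\delta_2\le-ce^{-(1-\theta)t}$ thereafter. Since $\dot\delta=\delta_2-\delta\le\delta_2$, we get $t_1=\infty$. Then $D(e^t\delta)=e^t\delta_2\le-ce^{\theta t}$, contradicting $\delta\ge0$.
- Otherwise $\dot\delta_2\le0$, so $e^t\dot\delta$ is nonincreasing. Then $t_1=\infty$, and $\dot\delta\le-ce^{-t}$ for large $t$. Now $p_1$ converges and, by Lemma 1, $\mathbf p$ stays bounded. Its limit set consists of solutions with constant $p_1$, so $\mathbf p\to\mathbf 1$. The only stable eigenvalue at $\mathbf 1$ is $\lambda_3<-3$. The stable manifold theorem gives $\dot\delta=O(e^{-3t})$, a contradiction.

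Hence $\dot\delta\ge0$ everywhere. At a zero of $\dot\delta$ we then have $\ddot\delta=0$, $\dddot\delta\ge0$ and $N=0$. The equation $P(D)\delta=N$ gives $\dddot\delta=-(1-\rho)\delta$. So $\delta=0$ at that time, and $\mathbf p\equiv\mathbf 1$. ∎

We pass to the random recursion by the ODE method [12], using relative errors because the iterates are not bounded. Let $\bar{\mathbf p}(t)$ interpolate $\mathbf p(n)$ linearly at the nodes $a_1+\dots+a_n$, and put $m(t)=1+\|\bar{\mathbf p}(t)\|$.

**Lemma 3:** Almost surely, every sequence $t_k\to\infty$ has a subsequence along which $1/m(t_k)\to b$ and $\bar{\mathbf p}(t_k+\cdot)/m(t_k)$ converges locally uniformly to a complete solution of (7). Moreover, for each $T$, the ratio $m(t+s)/m(t)$ is bounded above and away from zero for $|s|\le T$ and large $t$.

**Proof:** Let $\Psi_s$ be the flow of (7) with $b=1$. By (5), the conditional second moment of the noise is at most $C(1+\|\mathbf p\|)^2$. The drift is globally Lipschitz. For a node $t$, the inequalities of Doob and Gronwall therefore give

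$$E\Big[\sup_{0\le s\le T}\frac{\|\bar{\mathbf p}(t+s)-\Psi_s(\bar{\mathbf p}(t))\|^2}{m(t)^2}\Big]\le C_T\sum a_n^2,$$

where the sum covers the steps that meet $[t,t+T]$.

Choose one node in each unit interval. These bounds are then summable, so the supremum tends to zero almost surely along those nodes, for every integer $T$. Lipschitz continuity of the flow extends this to all $t\to\infty$. The bounds on $m(t+s)/m(t)$ follow from $\Psi_s(\mathbf p)\ge e^{-s}\mathbf p$ and linear growth. Scaling, continuous dependence and a diagonal argument give the convergent subsequence. ∎

**Proof of Theorem 2:** Fix a sample path for which Lemma 3 holds. Lemmas 1 and 3 give $m(t)\le C\bar p_1(t)$ for large $t$. So whenever $\bar p_1(t_k)$ is bounded, a subsequence of the unscaled shifts $\bar{\mathbf p}(t_k+\cdot)$ converges to a complete solution with $b=1$. We call it a *limit orbit*.

*Step 1: a trapping region.* By (8) and $N\ge0$, every complete solution satisfies, for $t\ge0$ and $i=1,3$,

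$$\ell_2(t)\ge e^{\lambda_2t}\ell_2(0),\qquad|\ell_i(t)|-\ell_2(t)\le e^{\lambda_1t}|\ell_i(0)|-e^{\lambda_2t}\ell_2(0).\tag{9}$$

With $b=1$, define $\mathcal C=\{\mathbf p:\ell_2\ge1,\ |\ell_1|\le2\ell_2,\ |\ell_3|\le2\ell_2\}$. On $\mathcal C$ we have $1+\|\mathbf p\|\le C\ell_2$. Choose $T$ with $e^{\lambda_2T}\ge3$ and $e^{(\lambda_2-\lambda_1)T}\ge2$.

Any scaled limit in Lemma 3 taken along visits to $\mathcal C$ has $\ell_2(0)>0$ and $|\ell_i(0)|\le2\ell_2(0)$. By (9), it has $\ell_2(T)\ge3\ell_2(0)$ and $|\ell_i(T)|\le\ell_2(T)$. Therefore, for all large $t$, the condition $\bar{\mathbf p}(t)\in\mathcal C$ implies $\bar{\mathbf p}(t+T)\in\mathcal C$ with $\ell_2$ at least doubled. Arbitrarily late visits to $\mathcal C$ thus imply $m(t)\to\infty$, and hence $\bar p_1\to\infty$.

*Step 2: the only alternative is convergence.* Suppose that $\bar p_1\not\to\infty$. By (9), a limit orbit with $\ell_2>0$ at some time enters the interior of $\mathcal C$, which Step 1 excludes. Thus Lemma 2 applies to every limit orbit.

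If $\bar p_1$ does not converge, choose levels $\liminf\bar p_1<L_1<L_2<\limsup\bar p_1$ with $L_2\ne1$. Let $t_k$ be the last visit to $L_2$ in successive descents from $L_2$ to $L_1$. A resulting limit orbit has $p_1(0)=L_2$ and $p_1\le L_2$ on some interval $[0,t']$ with $t'>0$. This contradicts Lemma 2. Hence $\bar p_1$ converges, every limit orbit is $\mathbf 1$, and $\mathbf w(n)\to\mathbf w^*$.

*Step 3: convergence has probability zero.* We use the following case of [13, Theorem 2.2.4]. Suppose that $\sum a_n^2<\infty$, that $\mathbf h$ is $C^2$ near its zero $\mathbf w^*$, and that its Jacobian there has an eigenvalue with positive real part. The event $\{\mathbf w(n)\to\mathbf w^*\}$ has probability zero if, almost surely on it,

- the conditional fourth moments of $\boldsymbol\zeta(n)$ are bounded
- the conditional variance of its unstable component has a positive lower limit
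- $\sum_{n>t}a_n^2\|\boldsymbol\zeta(n)\|^2=o\big((\sum_{n>t}a_n^2)^{1/2}\big)$.

Here $\lambda_2>0$, and the first condition follows from (5). The covariance of $(v_1^2,v_2^2,v_3^2)$ is continuous in $\mathbf w$. It is positive definite because $(v_1,v_2,v_3)$ has a positive density, which gives the second condition. The first condition implies $\sum a_n^2\|\boldsymbol\zeta(n)\|^4<\infty$ on the event, and the third follows by Cauchy-Schwarz.

Thus $w_1(n)\to\infty$ almost surely, and so does its average. ∎

## V. STEP SIZES THAT GUARANTEE STABILITY

We return to model (2) and ask which updates are safe in every network. In this section, the target, the residual function and the update rule depend on a user only through its rank $j$.

A user can estimate $I_i$ without bias by $z_i-w_i$. A linear update passes $\gamma_j$ times this estimate through a filter $T_j(s)$, assumed rational, stable and strictly proper, with $T_j(0)=1$. The mean dynamics of (1) with step sizes $\alpha_ja_n$ correspond to $T_j(s)=\alpha_j/(s+\alpha_j)$. Momentum, and transmission of an exponentially weighted average, correspond to filters of higher order. The mean delay of the filter is $\tau_j=-T_j'(0)$.

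We call $(T_1,\dots,T_d)$ *universally stable* if the linearized mean dynamics at $\mathbf w^*$ have all their eigenvalues in the open left half-plane, for every network (2) with at most $d$ users per cell and $\lambda_0(\mathcal X_\varepsilon)<1$. Define

$$G_j(s)=\eta_j+(1-\eta_j)T_j(s),\qquad c_j(s)=\prod_{k<j}\max(1,|G_k(s)|),$$

and write $x_+=\max(x,0)$.

**Theorem 3:** In model (2), the following hold.

(a) The filters are universally stable if and only if $|T_j(s)|\,c_j(s)\le1$ for all $j$ and all $\operatorname{Re}s\ge0$.

(b) The step sizes $\alpha_ja_n$, with $\alpha_j>0$, are universally stable if and only if

$$\frac1{\alpha_j^2}\ \ge\ \sum_{k<j}\frac{(\eta_k^2-1)_+}{\alpha_k^2},\qquad j=2,\dots,d.\tag{10}$$

(c) Any universally stable filters satisfy $\tau_j>0$ and $\tau_j\ge\sum_{k<j}(\eta_k-1)_+\tau_k$.

**Proof:** Let $\xi_i$ and $\iota_i$ be the relative perturbations of $w_i$ and $I_i$. The filter gives $\xi_i=T_{r(i)}\iota_i$. The relative perturbation of the residual $w_i\varepsilon(w_i/I_i)$ is then $G_{r(i)}\iota_i$. Since the filters are stable, a point $s$ with $\operatorname{Re}s\ge0$ is an eigenvalue exactly when

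$$\iota_i=\sum_k\bar F_{ik}T_{r(k)}(s)\iota_k+\sum_{k\prec i}\bar H_{ik}G_{r(k)}(s)\iota_k\tag{11}$$

has a nonzero solution. Here $\bar F_{ik}=F_{ik}w_k^*/I_i^*$ and $\bar H_{ik}=H_{ik}\varepsilon_{r(k)}(\gamma_{r(k)})w_k^*/I_i^*$. The matrix $\bar F+\bar H$ is diagonally similar to $\mathcal X_\varepsilon$, and its row sums are $1-\sigma_i^2/I_i^*<1$.

(a) Assume the condition, and put $M=\max_i|\iota_i|/c_{r(i)}$. Then $|T_{r(k)}\iota_k|\le M$ for all $k$, and $|G_{r(k)}\iota_k|\le Mc_{r(i)}$ for $k\prec i$. By (11),

$$|\iota_i|\le Mc_{r(i)}(1-\sigma_i^2/I_i^*).$$

This forces $M=0$.

Conversely, suppose the condition fails for some $j$. For some $S\subseteq\{1,\dots,j-1\}$, the function $\Phi=T_j\prod_{k\in S}G_k$ then has modulus above one on an open subset of the right half-plane. It is nonconstant and hence an open map. We can therefore choose $s_0$ in that subset and an integer $B\ge2$ such that $\Phi(s_0)^B$ is real and greater than one.

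Arrange $B$ cells of $j$ users in a ring. In each cell, link the ranks in $S\cup\{j\}$ in increasing order through $H$. Let the first of these users receive interference, through $F$, from the rank-$j$ user of the preceding cell. Set all other couplings to zero. The graph of $\mathcal X_\varepsilon$ has a single cycle, and we choose the product of its entries to be $\Phi(s_0)^{-B}<1$. Then $\lambda_0(\mathcal X_\varepsilon)<1$, while (11) has a nonzero solution at $s_0$.

(b) By the maximum modulus principle, applied to each $\Phi$, it suffices to test (a) on the imaginary axis. Here $G_k(s)=(\alpha_k+\eta_ks)/(\alpha_k+s)$. With $x=|s|^2$, the condition becomes

$$c_j^2=\prod_{k<j}\Big(1+\frac{(\eta_k^2-1)_+\,x/\alpha_k^2}{1+x/\alpha_k^2}\Big)\le1+\frac x{\alpha_j^2}.$$

Letting $x\to0$ gives (10). Conversely, assume (10) and call its right side $R_j$, with $R_1=0$. If $c_j^2\le1+R_jx$, then $c_j^2\le1+x/\alpha_j^2$, and so

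$$c_{j+1}^2\le1+R_jx+(\eta_j^2-1)_+\,x/\alpha_j^2=1+R_{j+1}x.$$

Induction proves the condition for every $j$.

(c) Take $S=\{k<j:\eta_k>1\}$. Since $\Phi(0)=1$ and $|\Phi|\le1$ on the positive axis,

$$0\ge\Phi'(0)=-\tau_j+\sum_{k\in S}(\eta_k-1)\tau_k.$$

The same argument with $S$ empty gives $\tau_j\ge0$. If $\tau_j=0$, the leading term of $T_j(s)-1$ has degree at least two. It is then positive along some ray in the closed right half-plane, contradicting $|T_j|\le1$. ∎

For a common elasticity $\eta>1$, equal step sizes are thus universally stable exactly when $(d-1)(\eta^2-1)\le1$. Part (c) and equality in (10) give, for $j\ge2$,

$$\frac{\tau_j}{\tau_1}\ge(\eta-1)\,\eta^{j-2}\quad\text{(necessary)},\qquad\frac{\tau_j}{\tau_1}=\sqrt{\eta^2-1}\;\eta^{j-2}\quad\text{(attained)}.\tag{12}$$

The slowdown factor $\eta$ per user is therefore optimal among all the linear updates considered. This bound does not apply to nonlinear updates, or to a base that corrects one user's measurement using data from the others.

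## VI. STOCHASTIC POWER CONTROL WITH AVERAGING

Theorem 3 is local. For a global result, we separate the time scales by rank, as in two-time-scale stochastic approximation [14] and its averaged version [15]. Once the earlier users have reached their targets, the next rank sees linear dynamics. No bound on the powers is assumed.

**Theorem 4:** Assume model (2) with $\lambda_0(\mathcal X_\varepsilon)<1$. Suppose that the conditional fourth moment of $\boldsymbol\zeta(n)$ is at most $C(1+\|\mathbf w(n-1)\|)^4$. Suppose also that its conditional covariance is $\Sigma(\mathbf w(n-1))$, with $\Sigma$ continuous at $\mathbf w^*$. Let users of rank $j$ run (1) with

$$a_n^{(j)}=\alpha_jn^{-\beta_j},\qquad\tfrac12<\beta_1<\dots<\beta_d\le\tfrac34,\qquad0<\alpha_j\le\frac1{1+\max_i\gamma_i}.$$

Then, from every $\mathbf w(0)\ge0$, we have $E\|\mathbf w(n)-\mathbf w^*\|^4=O(n^{-2\beta_1})$ and $\mathbf w(n)\to\mathbf w^*$ almost surely. Moreover, $\mathbf J=\nabla\mathbf h(\mathbf w^*)$ is invertible and

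$$nE\big[(\tilde{\mathbf w}(n)-\mathbf w^*)(\tilde{\mathbf w}(n)-\mathbf w^*)^T\big]\to\mathbf J^{-1}\Sigma(\mathbf w^*)\mathbf J^{-T}.$$

**Proof:** Put $\boldsymbol\Delta=\mathbf w-\mathbf w^*$, so that $\mathbf g=-\mathbf A\boldsymbol\Delta$. Partition vectors and matrices by rank, and define

$$\mathbf e^{(j)}=\mathbf g^{(j)}-\mathbf A_{j,<j}\mathbf A_{<j,<j}^{-1}\mathbf g^{(<j)}=-\mathbf S_j\boldsymbol\Delta^{(j)}-\sum_{k>j}\mathbf B_{jk}\boldsymbol\Delta^{(k)}.$$

The $\mathbf B_{jk}$ are fixed matrices. Each $\mathbf S_j$ is a Schur complement in a principal submatrix of the nonsingular M-matrix $\mathbf A$, so its eigenvalues have positive real parts [11]. We give each block a Euclidean norm in which $\|\mathbf I-a\mathbf S_j\|\le1-ca$ for small $a$. The norms of $\mathbf e$ and $\boldsymbol\Delta$ are equivalent, and (4) gives

$$\|\mathbf h^{(j)}-\mathbf e^{(j)}\|\le C\sum_{k<j}\|\mathbf e^{(k)}\|.$$

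Since $a_n^{(k)}/a_n^{(j)}\to0$ for $k>j$, the recursion becomes

$$\mathbf e^{(j)}(n)=(\mathbf I-a_n^{(j)}\mathbf S_j)\mathbf e^{(j)}(n-1)+a_n^{(j)}(\mathbf u_n+\boldsymbol\nu_n).$$

Here $\mathbf u_n$ is predictable, with norm at most $C\sum_{k<j}\|\mathbf e^{(k)}(n-1)\|+o(1)\|\mathbf e(n-1)\|$, where the $o(1)$ is deterministic. The term $\boldsymbol\nu_n$ is a martingale difference with $L^4$ norm at most $C(1+\|\mathbf e(n-1)\|_{L^4})$.

Expanding the fourth power shows that $\|Y+W\|_{L^4}^2\le\|Y\|_{L^4}^2+4\|W\|_{L^4}^2$ whenever $E[W|Y]=0$. Hence $V_j(n)=\|\mathbf e^{(j)}(n)\|_{L^4}^2$ satisfies, for large $n$,

$$V_j(n)\le(1-ca_n^{(j)})V_j(n-1)+Ca_n^{(j)}\Big[\sum_{k<j}V_k(n-1)+o(1)\sum_kV_k(n-1)+n^{-\beta_1}\Big].$$

Fix these $c$ and $C$, and choose $K_1,\dots,K_d$ successively so that $cK_j/4\ge C(1+\sum_{k<j}K_k)$. Suppose that $V_j(n-1)\le\Lambda K_j(n-1)^{-\beta_1}$ for all $j$, with $\Lambda\ge1$. Because $\beta_j<1$, for $n$ beyond a threshold independent of $\Lambda$ we obtain

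$$V_j(n)\le(1-ca_n^{(j)}/2)\,\Lambda K_j(n-1)^{-\beta_1}\le\Lambda K_jn^{-\beta_1}.$$

A large $\Lambda$ starts the induction. This proves the moment bound. Almost sure convergence follows from $\sum n^{-2\beta_1}<\infty$.

By (4), $c\|\boldsymbol\Delta\|\le\|\mathbf h\|\le C\|\boldsymbol\Delta\|$, so $\mathbf J$ is invertible. Since $\mathbf h$ is $C^2$ near $\mathbf w^*$, we also have $\mathbf h=\mathbf J\boldsymbol\Delta+O(\|\boldsymbol\Delta\|^2)$ globally. Following [4], we sum the identities

$$h_i(\mathbf w(k-1))=\frac{\Delta_i(k)-\Delta_i(k-1)}{a_k^{(r(i))}}-\zeta_i(k)$$

over $k\le n$. Summation by parts bounds the sum of the fractions in $L^2$ by $O(n^{\beta_d-\beta_1/2})$. The quadratic remainders contribute $O(n^{1-\beta_1})$. Both are $o(\sqrt n)$, and so

$$\sqrt n\,(\tilde{\mathbf w}(n)-\mathbf w^*)=-\mathbf J^{-1}n^{-1/2}\sum_{k\le n}\boldsymbol\zeta(k)+o_{L^2}(1).$$

The increments are orthogonal, and $E\,\Sigma(\mathbf w(k))\to\Sigma(\mathbf w^*)$ by continuity and uniform integrability. ∎

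## VII. NUMERICAL EXAMPLES

The figures below are evaluations of the preceding formulas. We use hard binary decisions and the target $\gamma=8$ of [3], for which $Q(\sqrt\gamma)\approx2.34\times10^{-3}$ and $\eta\approx4.418$.

**Example 1:** In network (5), take $H_{21}=0.5$, $F_{13}=0.8$ and $F_{32}=0.5$. Then $\rho\approx0.958$, while the left endpoint of (6) is about $0.914$. An equilibrium exists at which user 1 errs on about one bit in 430. By Theorem 2, the algorithm with a common Robbins-Monro step size almost surely diverges. Dividing the step size of user 2 by 4.31 satisfies (10) and makes the equilibrium locally stable. This network also meets the hypotheses of Theorem 4 exactly, so the exponents $0.6$ for users 1 and 3 and $0.7$ for user 2 give global convergence.

**Example 2:** In model (2), take $d=20$ users per cell, as in [3], and equal step sizes. Apply the ring construction with two cells, $S=\{1,\dots,19\}$ and $s_0=1$. It gives an unstable network with $\lambda_0(\mathcal X_\varepsilon)=2(1+\eta)^{-19/20}\approx0.40$, so instability does not require a nearly infeasible system. By (12), universal stability requires $\tau_{20}/\tau_1>10^{12}$. This is a worst-case statement, and does not conflict with the good behavior of the particular network simulated in [3].

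## VIII. CONCLUSIONS

Perfect feedback is an essential hypothesis in the convergence theory of stochastic power control. With actual decisions and a common Robbins-Monro step size, the algorithm can diverge almost surely even though an equilibrium with rare errors exists, and averaging does not repair this. In the SIR-dependent residual model, the elasticity of the error rate determines exactly which step sizes are locally stable in every network. Letting earlier users adapt on faster time scales recovers global convergence and the asymptotic covariance of averaging. We have not determined the long-run behavior of the stochastic recursion with a fixed step size, or extended the general results to correlated decision errors.
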